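# Distributed $k$-Center with Heavy Noise: The Optimal Constant-Round Ratio Is 4

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-center clustering with $z$ outliers when the points are spread over $m$ machines. Guo and Li gave a 4-round algorithm whose communication cost does not grow with $z$ and which discards only $(1+\epsilon)z$ points. Its approximation ratio is $24(1+\epsilon)$, and Huang et al. later obtained $14(1+\epsilon)$. We bring the ratio down to $4$. Our algorithm is randomized, uses 4 rounds and polynomial time, and sends $O(km/\epsilon+1/\epsilon^2)$ words in expectation, regardless of the aspect ratio. We also prove that $4$ is optimal: no algorithm with a constant number of rounds and communication $\mathrm{poly}(k,m,1/\epsilon,\log n)$ has a smaller ratio, even with arbitrary messages and unlimited computation.

## 1 Introduction

The $k$-center objective is sensitive to noise, since one stray point can determine its value. The usual remedy is to let a solution ignore $z$ points. When a large dataset is stored on many machines, $z$ may also be large, and sending even one word per outlier is too expensive.

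If exactly $z$ points may be ignored, any finite approximation ratio requires $\Omega(z)$ bits of communication [15]. Guo and Li [15] showed that this obstacle disappears once $(1+\epsilon)z$ points may be ignored. They obtained ratio $24(1+\epsilon)$ in 4 rounds with $O\left(\frac{km}{\epsilon}+\frac{m\log\Delta}{\epsilon}\right)$ words, where $\Delta$ is the aspect ratio. The best later ratio we know of for general metrics is $14(1+\epsilon)$, due to Huang et al. [16]. On a single machine the ratio is $2$. This gap leads to the following question:

*What is the best approximation ratio for $k$-center with $(1+\epsilon)z$ outliers, if the number of rounds is constant and the communication is polynomial in $k$, $m$, $1/\epsilon$ and $\log n$?*

We show that the answer is exactly $4$.

### 1.1 Formulation of the Problem

An instance of $(k,z)$-center consists of a multiset $P$ of $n$ points in a metric $d$, and integers $k,z\ge1$. Its optimum $L^*$ is the least $L$ for which some $C\subseteq P$ with $|C|\le k$ has $d(p,C)\le L$ for all but $z$ points $p\in P$. A point is described by $O(1)$ words, and distances are computed from descriptions. In particular, a distance can be sent as a pair of points.

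**Bi-Criteria Approximation.** An $(\alpha,\beta)$-approximation outputs a set $C\subseteq P$ of at most $k$ centers and a number $L\le\alpha L^*$, such that at most $\beta z$ points are farther than $L$ from $C$.

**Distributed Clustering.** We use the model of [15]. Machine $i\in[m]$ stores a part $P_i$ of $P$ and talks only to a coordinator, which produces the output. All parties know $n,m,k,z,\epsilon$. The communication cost is the total number of words sent. Machine rounds and coordinator rounds alternate, so in a 4-round algorithm each machine speaks twice.

### 1.2 Prior Work

On one machine, Charikar et al. [7] gave a 3-approximation and Chakrabarty, Goyal and Krishnaswamy [5] gave a 2-approximation. Chakrabarty, Negahbani and Sarkar [6] showed that ratio $2$ remains possible when the optimal centers lie outside the input.

In the distributed setting, Malkomes et al. [18] obtained ratio $4$ without outliers, and a constant ratio with outliers using $O(m(k+z))$ words. Guha, Li and Zhang [14] avoided the linear dependence on $z$ by discarding about $2z$ points. The results of [15] and [16] followed. The sampling algorithms of [16] also achieve linear local running time and remove the dependence on $\Delta$.

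Smaller ratios are known in other regimes. The coresets of [4, 11] need bounded doubling dimension and have size at least $z$. Uniform sampling [8] needs a sample that grows with $n/z$. The ratio-2 algorithm of [11] takes $k$ adaptive steps and is repeated exponentially many times in $k$.

As for lower bounds, $\Omega(km)$ bits are necessary already for $k$-center [9]. Chiplunkar, Kale and Natarajan Ramamoorthy [10] proved a barrier at ratio $4$ for $k$-center algorithms in which each machine forwards a subset of its points once. That result does not cover interaction or general messages.

### 1.3 Our Contributions

Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$.

**Theorem 1.1.** *There is a randomized, polynomial-time, 4-round algorithm for $(k,z)$-center that returns a $(4,1+\epsilon)$-approximation with probability at least $1-\delta$. Its expected communication cost is*
$$O\left(\Big(\frac{km}{\epsilon}+\frac1{\epsilon^2}\Big)\log\frac1\delta\right).$$
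*If local running time is unrestricted, the term $1/\epsilon^2$ can be removed.*

For constant $\delta$ and $\epsilon\ge1/(km)$, the polynomial-time bound is $O(km/\epsilon)$. Unlike the algorithm of [15], ours is randomized, and its running time is a much larger polynomial than those of [15, 16].

As in [15], each machine moves its points to a few weighted representatives, which the coordinator then clusters. The usual analysis pays for this movement twice. It enlarges the optimal clusters, and it is added to the final radius. We avoid the first payment. Our representatives are drawn so that the weight moved from inliers to outliers equals, in expectation, the weight moved in the opposite direction. With constant probability, weight $n-(1+\epsilon)z$ then sits inside the original optimal clusters. The coordinator can cover that much weight with radius $2L^*$, and the movement adds another $2L^*$.

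Our second result is a matching lower bound.

**Theorem 1.2.** *Fix an integer $R\ge1$ and reals $\alpha<4$, $\beta\ge1$. For infinitely many $z$ there are parameters $k=2R+4$, $m=O_R(\log z)$, $n\le z^2$, and a metric space with $O_R(z)$ points and distances in $\{0,1,2,3,4\}$, with the following property. Suppose an algorithm gives an $(\alpha,\beta)$-approximation with probability at least $2/3$ on instances in this space, and its machines speak in at most $R$ rounds. Then on some instance it sends*
$$\Omega_R\big(z^{1/(4R+5)}/\log z\big)$$
*bits in expectation.*

In the hard instances, a small cluster is hidden at the end of a chain of pointers. To cover it with radius below $4$, an algorithm must either follow the chain, which takes too many rounds, or solve a set disjointness instance.

The same tools apply under other restrictions on the algorithm.

**Theorem 1.3.**

*(a) With a single message from each machine, a $(4,1+\epsilon)$-approximation can be found in polynomial time with probability $1-\delta$. The expected cost is $O\big((\frac{km\log(2m)}{\epsilon}+\frac m{\epsilon^2})\log\frac1\delta\big)$.*

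*(b) There is a deterministic, polynomial-time, 4-round $(8,1+\epsilon)$-approximation with cost $O(\frac{km}\epsilon+m\log m)$.*

*(c) In 6 rounds, a $(3,1+\epsilon)$-approximation can be found with probability $1-\delta$ at expected cost $2^{O(km/\epsilon)}\log\frac1\delta$. No constant-round algorithm with cost $F(k,m,\epsilon)\,n^{o(1)}$, for any function $F$, achieves a ratio below $3$ with probability $2/3$.*

**Organization.** Section 2 proves Theorem 1.1. Appendices A and B prove Theorems 1.2 and 1.3.

**Notations.** Write $\mathsf{ball}_Q(p,r)=\{v\in Q:d(p,v)\le r\}$. Fix an optimal solution $C^*$ and put $D=2L^*$. The *inliers* are the points within $L^*$ of $C^*$. We partition them into *clusters* $I_1,\dots,I_k$ by nearest center, so each cluster has diameter at most $D$. The other points form the set $\mathcal O$ of *outliers*, and $z_i=|\mathcal O\cap P_i|$. A copy of a point belongs to the same cluster, or to $\mathcal O$, as the original.

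We assume $(1+\epsilon)z<n$, as otherwise the problem is trivial. We also assume $\epsilon\ge1/(2z)$, since all smaller values define the same problem.

## 2 Distributed $(k,z)$-Center Algorithm with Ratio 4

The coordinator uses a weighted form of the round-or-cut algorithm of [6], whose rounding step comes from [5]. We include a proof of the form we need.

**Theorem 2.1** (after [5, 6]). *There is a deterministic polynomial-time algorithm $\mathsf{cover}(S,w,\lambda,W)$ that takes a multiset $S$ of points with positive integer weights $w$, a radius $\lambda$ and an integer $W$. It returns either "No" or a set $C\subseteq S$ with $|C|\le k$ and $w(\{p:d(p,C)\le\lambda\})\ge W$. It does not return "No" if $S$ has $k$ subsets of diameter at most $\lambda$ whose union has weight at least $W$.*

*Proof.* Consider the polytope of vectors $x\in[0,1]^S$ satisfying $\sum_p w_px_p\ge W$, and $\sum_{p\in J}x_p\le k$ for every $J\subseteq S$ whose pairwise distances exceed $\lambda$. If the $k$ subsets exist, the indicator vector of their union lies in the polytope.

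Run the ellipsoid method. Suppose it queries an $x\in[0,1]^S$ with $\sum_pw_px_p\ge W$. Repeatedly take a remaining point $p$ with largest $x_p$, put it in $J$, and remove the set $A_p$ of remaining points within $\lambda$ of $p$. If $\sum_{p\in J}x_p>k$, we have found a violated constraint. Otherwise, the $k$ heaviest sets $A_p$ have total weight at least
$$\sum_{p\in J}x_p\,w(A_p)\ \ge\ \sum_{v\in S}x_vw_v\ \ge\ W,$$
and we return their centers. After polynomially many queries, we have either returned a solution or established that the polytope is empty [13]. ∎

We also use the following inequality.

**Theorem 2.2** (Feige [12]). *If $X$ is a finite sum of independent nonnegative random variables, each with mean at most $1$, then $\Pr[X<\mathbb EX+1]\ge1/13$.*

### 2.1 Aggregating Points without Bias

A machine summarizes its data by *records* $(p,w,r)$. Such a record stands for a set $A$ of $w$ points, all within distance $r$ of the *pivot* $p$. Two procedures produce records.

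The first removes balls around random points. This is the pivot rule of [1], and related rules were used for clustering with outliers in [3, 11]. The second packs leftover points into groups of a fixed size $y$, and needs no guess of the radius.

> **Algorithm 1** $\mathsf{pivoting}(Q,\rho)$
>
> 1. $U\gets Q$.
> 2. Repeat $3k$ times, stopping early if $U=\emptyset$:
>    - draw $p$ uniformly from $U$ and let $A=\mathsf{ball}_U(p,\rho)$;
>    - create the record $(p,|A|,\rho)$ and set $U\gets U\setminus A$.
> 3. Return $U$.

> **Algorithm 2** $\mathsf{peeling}(U,y)$
>
> While $|U|\ge y$:
>
> 1. Find the least $r\ge0$ for which some nonempty $K\subseteq U$ has $|\mathsf{ball}_K(v,r)|\ge y$ for all $v\in K$. Fix such a $K$.
> 2. Draw $p\in K$ with probability proportional to $|\mathsf{ball}_K(p,r)|$.
> 3. Let $A$ be a uniformly random $y$-element subset of $\mathsf{ball}_K(p,r)$.
> 4. Create the record $(p,y,r)$ and set $U\gets U\setminus A$.

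Step 1 of $\mathsf{peeling}$ takes polynomial time. For each pairwise distance $r$, including $0$, repeatedly delete a point with fewer than $y$ remaining points in its $r$-ball, and check whether anything survives. When $r$ is the diameter of $U$, nothing is deleted. Note that in $\mathsf{peeling}$ the pivot need not belong to $A$.

For an iteration of either procedure, define
$$\xi=|A|\cdot\mathbf 1[p\in\mathcal O]-|A\cap\mathcal O|.$$
This is the change in the weight located at outliers when $A$ is moved to $p$.

**Claim 2.3.** *Conditioned on everything before an iteration, $\mathbb E\xi=0$. In $\mathsf{peeling}$ we also have $\mathbb E\xi^2\le2y\,\mathbb E|A\cap\mathcal O|$, and $\xi=0$ if $y=1$.*

*Proof.* In $\mathsf{pivoting}$, by the symmetry of $d$, both terms of $\xi$ have expectation
$$\frac{|\{(o,v)\in(U\cap\mathcal O)\times U:d(o,v)\le\rho\}|}{|U|}.$$

In $\mathsf{peeling}$, let $b(v)=|\mathsf{ball}_K(v,r)|$ and $B=\sum_{v\in K}b(v)$. For $v\in K$,
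$$\Pr[v\in A]=\sum_{u\in\mathsf{ball}_K(v,r)}\frac{b(u)}B\cdot\frac y{b(u)}=\frac{y\,b(v)}B=y\Pr[p=v].$$
Summing over $v\in K\cap\mathcal O$ gives $\mathbb E\xi=0$. Since $|\xi|\le y$, we have $\xi^2\le y\,(y\mathbf 1[p\in\mathcal O]+|A\cap\mathcal O|)$, which gives the second-moment bound. If $y=1$ then $r=0$, so the one point of $A$ is an outlier exactly when $p$ is. ∎

The next lemma shows that $\mathsf{pivoting}$ leaves few points behind, however large $P_i$ is.

**Lemma 2.4.** *The set $U$ returned by $\mathsf{pivoting}(P_i,D)$ has $\mathbb E|U|\le6z_i$.*

*Proof.* An inlier pivot removes all that remains of its cluster, so at most $k$ pivots are inliers. Suppose that $|U|>t>0$ at the end. Then all $3k$ iterations began with more than $t$ points, and at least $2k$ of them chose outliers. For a fixed set of $2k$ iterations this has probability at most $(z_i/t)^{2k}$. There are at most $8^k$ such sets, so
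$$\Pr[|U|>t]\le\min\{1,(8z_i^2/t^2)^k\}\le\min\{1,8z_i^2/t^2\}.$$
Integrating over $t$ gives $\mathbb E|U|\le2\sqrt8\,z_i\le6z_i$. ∎

### 2.2 Choosing the Radii

The machines do not know $D$. They need radii $\rho_i\le D$ for which $\mathsf{pivoting}$ leaves $O(z)$ points in total. A related allocation problem is solved in [14] by sending a table of costs from each machine. Here one random number per machine suffices.

Let $\mathcal D_i$ consist of $0$ and the pairwise distances in $P_i$. For $\rho\in\mathcal D_i$, let $g_i(\rho)$ be the expected size of the set returned by $\mathsf{pivoting}(P_i,\rho)$. Machine $i$ computes an estimate $\tilde g_i(\rho)$ by averaging $O(n^2m^2\log(nm))$ independent runs. Let $\mathcal E$ be the event that all estimates on all machines have additive error at most $1/m$. By Hoeffding's inequality and a union bound, $\Pr[\mathcal E]\ge1-\frac1{2n}$.

For $s\ge0$ define
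$$f_i(s)=\min\{\tilde g_i(\rho):\rho\in\mathcal D_i,\ \rho\le s\},\qquad f(s)=\sum_if_i(s).$$
Each $f_i$ is nonincreasing and vanishes at $\max\mathcal D_i$. So machine $i$ can draw $\sigma_i\in\mathcal D_i$ with
$$\Pr[\sigma_i\le s]=\max\Big\{0,\ 1-\frac{f_i(s)}{14z}\Big\}.$$
Put $\sigma=\max_i\sigma_i$, and let $\rho_i\le\sigma$ attain the minimum defining $f_i(\sigma)$.

**Lemma 2.5.** *We have $\Pr[\sigma\le D]\ge1/4$ and $\mathbb E\sum_ig_i(\rho_i)\le16z$.*

*Proof.* Condition on the estimates. The $\sigma_i$ are independent, so
$$1-\frac{f(s)}{14z}\ \le\ \Pr[\sigma\le s]\ \le\ e^{-f(s)/(14z)}.$$

Running $\mathsf{pivoting}$ with radius $D$ removes the same sets as running it with the largest element of $\mathcal D_i$ not exceeding $D$. On $\mathcal E$, Lemma 2.4 therefore gives $f(D)\le6z+1\le7z$, and $\sigma\le D$ with probability at least $1/2$. This proves the first statement.

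For $t\ge0$, let $s$ be the largest element of $\bigcup_i\mathcal D_i$ with $f(s)>t$. If there is none, then $f(\sigma)\le t$ always. Otherwise, $f(\sigma)>t$ implies $\sigma\le s$, which has probability at most $e^{-t/(14z)}$. Hence $\mathbb Ef(\sigma)\le14z$. Finally, $\sum_ig_i(\rho_i)$ is at most $f(\sigma)+1$ on $\mathcal E$ and at most $n$ otherwise. Its expectation is thus at most $14z+3/2\le16z$. ∎

### 2.3 The Main Algorithm

Claim 2.3 only controls an expectation. To obtain a constant success probability, we process several copies of the dataset independently. Set
$$\eta=\frac\epsilon4,\qquad T=\Big\lceil\frac1\eta\Big\rceil,\qquad Z=Tz,\qquad W=\big\lceil Tn-(1+\epsilon)Z\big\rceil,$$
$$y=\max\Big\{1,\ \Big\lfloor\min\Big\{\frac{\eta Z}{km},\frac{\eta^2Z}4\Big\}\Big\rfloor\Big\}.$$
We call the $Tn$ copies of input points *tokens*.

> **Algorithm 3** $\mathsf{dist\text{-}pivot}$
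>
> **Round 1, machine $i$.** Compute the estimates $\tilde g_i$, draw $\sigma_i$, and send $\sigma_i$.
>
> **Round 2, coordinator.** Send $\sigma=\max_i\sigma_i$ to all machines.
>
> **Round 3, machine $i$.**
>
> 1. Run $\mathsf{pivoting}$ with radius $\rho_i$ and fresh randomness on each of $T$ copies of $P_i$.
> 2. Let $U_i$ be the disjoint union of the $T$ returned sets. Run $\mathsf{peeling}(U_i,y)$.
> 3. Send all records created in Steps 1 and 2.
>
> **Round 4, coordinator.**
>
> 1. For each record radius $r$, let $(S_r,w)$ be the weighted multiset of pivots of the records with radius at most $r$.
> 2. For each such $r$ and each distance $\lambda$ between pivots, including $0$, run $\mathsf{cover}(S_r,w,\lambda,W)$.
> 3. Among the calls that return a set $C$, take one minimizing $L=r+\lambda$, and output $(C,L)$. If there is none, report failure.

**Claim 2.6.** *The expected communication cost of Algorithm 3 is $O(km/\epsilon+1/\epsilon^2)$.*

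*Proof.* Rounds 1 and 2 use $O(m)$ words. The calls to $\mathsf{pivoting}$ in Round 3 create at most $3kmT$ records. By Lemma 2.5, $\mathbb E\sum_i|U_i|\le16Z$. So the expected number of records from $\mathsf{peeling}$ is at most $16Z/y\le32\max\{km/\eta,\,4/\eta^2\}$. ∎

**Claim 2.7.** *Whenever Algorithm 3 outputs $(C,L)$, at most $(1+\epsilon)z$ points of $P$ are farther than $L$ from $C$.*

*Proof.* Different records stand for disjoint sets of tokens. Records of total weight at least $W$ have radius at most $r$ and a pivot within $\lambda$ of $C$. Thus at least $W$ tokens are within $r+\lambda$ of $C$. They come from at least $W/T\ge n-(1+\epsilon)z$ points of $P$. ∎

It remains to bound $L$. Condition on the first two rounds, and suppose that $\rho_i\le D$ for all $i$. Call a record *good* if it comes from $\mathsf{pivoting}$, or if it comes from $\mathsf{peeling}$ and neither it nor any earlier record of that call has radius above $D$.

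**Lemma 2.8.** *The number $\Lambda$ of inlier tokens that belong to no good record is at most $km(y-1)\le\eta Z$.*

*Proof.* Consider the set $U$ on machine $i$ once all its good records have been created. Suppose it held $y$ tokens of one cluster. Then $\mathsf{peeling}$ would continue, and these tokens would be a valid choice of $K$ at radius $D$. The next record would be good, a contradiction. So each machine leaves at most $y-1$ tokens of each cluster. ∎

**Lemma 2.9.** *With probability at least $1/26$, the good records with inlier pivots have total weight at least $W$. In that case Algorithm 3 outputs a pair $(C,L)$ with $L\le4L^*$.*

*Proof.* Let $\Phi$ be this total weight. Let $\Psi$ be the weight of the good records with outlier pivots, plus the number of outlier tokens in no good record. Then
$$\Phi+\Psi+\Lambda=Tn.$$

For $t\in[T]$, consider the $t$-th copies on all machines just after $\mathsf{pivoting}$. Let $X_t$ be the weight of their records with outlier pivots, plus the number of their outlier tokens that remain. Let $\Xi$ be the sum of $\xi$ over the good iterations of $\mathsf{peeling}$. Then
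$$\Psi=\sum_{t=1}^TX_t+\Xi.$$

The $X_t$ are independent and nonnegative, and Claim 2.3 gives $\mathbb EX_t=|\mathcal O|\le z$. Apply Theorem 2.2 to the variables $X_t/z$. With probability at least $1/13$,
$$\sum_tX_t<(T+1)z\le(1+\eta)Z. \tag{1}$$

Now condition on the outcome of $\mathsf{pivoting}$, and list the iterations of $\mathsf{peeling}$ machine by machine. Whether an iteration is good is determined before its random choices. So $\Xi$ is a sum of boundedly many martingale differences. In each iteration, either $y=1$ and $\xi=0$, or $y\le\eta^2Z/4$. The removed sets are disjoint, and there are at most $Z$ outlier tokens. Claim 2.3 gives
$$\mathbb E\,\Xi^2\le\frac{\eta^2Z}2\,\mathbb E\sum_A|A\cap\mathcal O|\le\frac{\eta^2Z^2}2.$$
By Chebyshev's inequality, $\Xi\le\eta Z$ with conditional probability at least $1/2$.

Together with (1), we get $\Psi\le(1+2\eta)Z$ with probability at least $1/26$. Lemma 2.8 then gives $\Phi\ge Tn-(1+3\eta)Z$. As $\Phi$ is an integer, $\Phi\ge W$.

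The pivots counted by $\Phi$ lie in $I_1,\dots,I_k$, each of diameter at most $D$. Let $r$ be the largest record radius not exceeding $D$, and $\lambda$ the largest distance between pivots not exceeding $D$. By Theorem 2.1, the call $\mathsf{cover}(S_r,w,\lambda,W)$ succeeds. Hence $L\le2D=4L^*$. ∎

*Proof of Theorem 1.1.* By Lemmas 2.5 and 2.9, one execution gives $L\le4L^*$ with probability at least $1/104$. Run $\lceil104\ln(1/\delta)\rceil$ independent executions in parallel and keep the output with the least $L$. Claim 2.7 bounds its number of outliers, and Claim 2.6 bounds the communication. Every step takes polynomial time.

If running time is unrestricted, use $y=\max\{1,\lfloor\eta Z/(km)\rfloor\}$ and change $\mathsf{peeling}$ as follows. Let $A$ be a $y$-element subset of $U$ of minimum diameter, with ties broken by a fixed rule. Let $r$ be its diameter, and draw $p$ uniformly from $A$.

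Claim 2.7 and Lemma 2.8 still hold. Given the outcome of $\mathsf{pivoting}$, the sets $A$ are now fixed. The indicators $\mathbf 1[p\in\mathcal O]$ are independent, with means $|A\cap\mathcal O|/y$. Theorem 2.2 gives $\Xi<y\le\eta Z$ with probability at least $1/13$, which replaces the use of Chebyshev's inequality. One execution therefore succeeds with constant probability, at expected cost $O(km/\epsilon)$. ∎

## 3 Conclusion

For distributed $(k,z)$-center with $(1+\epsilon)z$ outliers and a constant number of rounds, the best ratio is $4$ when communication is polynomial in $k$, $m$, $1/\epsilon$ and $\log n$. It is $3$ when the dependence on $k$, $m$ and $\epsilon$ is unrestricted. For deterministic algorithms with polynomial communication, our results place the best ratio between $4$ and $8$. We also leave open whether ratio $4$ is possible in near-linear local time, and whether a polynomial-time algorithm needs the term $1/\epsilon^2$.

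## References

[1] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.

[2] N. Alon, N. Nisan, R. Raz, O. Weinstein. Welfare maximization with limited interaction. *FOCS*, 2015.

[3] A. Bhaskara, S. Vadgama, H. Xu. Greedy sampling for approximate clustering in the presence of outliers. *NeurIPS*, 2019.

[4] M. Ceccarello, A. Pietracaprina, G. Pucci. Solving $k$-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. *PVLDB*, 2019.

[5] D. Chakrabarty, P. Goyal, R. Krishnaswamy. The non-uniform $k$-center problem. *ICALP*, 2016.

[6] D. Chakrabarty, M. Negahbani, A. Sarkar. Approximation algorithms for continuous clustering and facility location problems. *ESA*, 2022. arXiv:2206.15105.

[7] M. Charikar, S. Khuller, D. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

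[8] M. Charikar, L. O'Callaghan, R. Panigrahy. Better streaming algorithms for clustering problems. *STOC*, 2003.

[9] J. Chen, H. Sun, D. Woodruff, Q. Zhang. Communication-optimal distributed clustering. *NIPS*, 2016.

[10] A. Chiplunkar, S. Kale, S. Natarajan Ramamoorthy. How to solve fair $k$-center in massive data models. *ICML*, 2020. arXiv:2002.07682.

[11] H. Ding, R. Huang, K. Liu, H. Yu, Z. Wang. Randomized greedy algorithms and composable coreset for $k$-center clustering with outliers. arXiv:2301.02814. Preliminary version by Ding, Yu and Wang in *ESA*, 2019.

[12] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 2006.

[13] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] S. Guha, Y. Li, Q. Zhang. Distributed partial clustering. *SPAA*, 2017.

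[15] X. Guo, S. Li. Distributed $k$-clustering for data with heavy noise. *NeurIPS*, 2018. arXiv:1810.07852.

[16] J. Huang, Q. Feng, Z. Huang, J. Xu, J. Wang. Fast algorithms for distributed $k$-clustering with outliers. *ICML*, PMLR 202:13845–13868, 2023.

[17] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.

[18] G. Malkomes, M. Kusner, W. Chen, K. Weinberger, B. Moseley. Fast distributed $k$-center clustering with outliers on massive data. *NIPS*, 2015.

[19] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 1998.

[20] N. Nisan. The communication complexity of approximate set packing and covering. *ICALP*, 2002.

## A Necessity of the Factor 4 for Constant-Round Algorithms

This appendix proves Theorem 1.2. Let $q$ be a prime, sufficiently large in terms of $R$ and $\beta$, and let $\Sigma=\mathbb F_q^4$. For a string $x$ over $\Sigma$, write $x_{<t}$ and $x_{\le t}$ for its prefixes of lengths $t-1$ and $t$.

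### A.1 A Pointer Game

In the game of depth $h$, each player $a$ has publicly known subspaces $V_{a,1},\dots,V_{a,h}$ of $\Sigma$. We require that for all $a$ and $t$,
$$|V_{a,t}|\ge q\qquad\text{or}\qquad V_{a,t'}=\Sigma\ \text{ for all }t'>t. \tag{2}$$

A hidden string $\pi\in\Sigma^h$ is drawn uniformly. The input $X_a$ of player $a$ labels each string $x\in\Sigma^{t-1}$, for $t\in[h]$, with a coset of $V_{a,t}$. Along the hidden string, the labels are $X_a(\pi_{<t})=\pi_t+V_{a,t}$. All other labels are independent and uniform.

In each round, the players broadcast simultaneously. The message of player $a$ comes from a set of size at most $2^{b_a}$, where $\sum_ab_a\le B$. At the end, a list of at most $k$ strings is computed from the messages and the public randomness.

**Lemma A.1.** *After $h-1$ rounds, the list contains $\pi$ with probability at most $k/q^4+(h-1)\sqrt{B/q}$.*

*Proof.* We use round elimination [19], in a multiparty form similar to that of [2]. For $h=1$ there are no messages, and the bound is immediate. Let $h\ge2$. By averaging, we may assume the protocol is deterministic.

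Put $s=\pi_1$. For $u\in\Sigma$, let $X_a^u$ be the restriction of $X_a$ to strings beginning with $u$, and put $Y_a=X_a^s$. Then $(\pi_2\cdots\pi_h,(Y_a)_a)$ is an instance of a game of depth $h-1$ that satisfies (2), and it is independent of $s$. Let $M_a$ be the first message of player $a$. We claim the mutual information bound
$$\mathbb I(M_a;Y_a\mid s)\le b_a/q. \tag{3}$$

If $|V_{a,1}|<q$, then $Y_a$ is constant by (2), and (3) holds. So assume $|V_{a,1}|\ge q$. Every possible value of $Y_a$ is consistent with exactly $\prod_{t\ge2}|V_{a,t}|$ choices of $\pi_2\cdots\pi_h$, so $Y_a$ is uniform. Hence the labelings $(X_a^u)_{u\in\Sigma}$ are independent and uniform, and they are independent of $s$.

Condition on the label $\Gamma=s+V_{a,1}$ of the empty string. Then $s$ is uniform in $\Gamma$ and independent of $X_a$. By the independence of the $X_a^u$, under this conditioning
$$\frac1{|\Gamma|}\sum_{u\in\Gamma}\mathbb I(M_a;X_a^u)\le\frac{\mathbb H(M_a)}{|\Gamma|}\le\frac{b_a}q.$$
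Averaging over $\Gamma$ proves (3).

We now build a protocol for the smaller game, with inputs $(Y_a)_a$.

1. The players publicly draw $s$. They then publicly draw each $M_a$ independently from its distribution given $s$.
2. Player $a$ privately draws $X_a$ from its distribution given $(s,Y_a,M_a)$. If that condition has probability zero, the choice is arbitrary.
3. They run the remaining $h-2$ rounds of the original protocol, and delete the first symbol of each listed string.

In the original experiment, given $\pi$ and $(Y_a)_a$, the pairs $(X_a,M_a)$ are independent, and the law of the $a$-th pair depends only on $(s,Y_a)$. So the KL divergence of the original law of $(\pi,(Y_a,M_a)_a)$ from the simulated law equals $\sum_a\mathbb I(M_a;Y_a\mid s)\le B/q$. Moreover, given these variables, both experiments generate $(X_a)_a$ in the same way.

By Pinsker's inequality, the two experiments are within total variation distance $\sqrt{B/q}$. The new protocol therefore loses at most $\sqrt{B/q}$ in success probability, and induction completes the proof. ∎

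### A.2 The Hard Instances

Set
$$h=R+1,\qquad k=2(h+1),\qquad \ell=2^{k+3}k\lceil\log_2(2q)\rceil\le q.$$
We call the elements of $[\ell]$ *rows*. For a row $i$, let $v_i=(1,i,i^2,i^3)\in\Sigma$. Any set of at most four of these vectors is linearly independent.

We need a set system of the kind used by Nisan [20] for set cover.

**Claim A.2.** *There are sets $S_{e,b}\subseteq[\ell]$, for $e\in[q]$ and $b\in\{0,1\}$, with $S_{e,1}=[\ell]\setminus S_{e,0}$, such that any family of at most $k$ of them with distinct indices $e$ leaves more than $k$ rows uncovered.*

*Proof.* Choose the sets $S_{e,0}$ independently and uniformly. For a fixed nonempty family, the number of uncovered rows is binomial with mean $\mu\ge\ell2^{-k}\ge8k\log_2(2q)$. By the Chernoff bound, it is at most $k\le\mu/2$ with probability at most $e^{-\mu/8}<(2q)^{-k}$. There are at most $(2q)^k$ such families. ∎

**The metric.** We define a bipartite graph, which does not depend on the input. Its vertices are:

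- a *client* $(i,x)$ for each $i\in[\ell]$ and $x\in\Sigma^h$;
- a *hub* $(t,u,e,b)$ for each $t\in[h+1]$, $u\in\Sigma^{\min\{t,h\}}$, $e\in[q]$ and $b\in\{0,1\}$;
- one isolated vertex.

We call $x$ or $u$ the *string* of the vertex. The client $(i,x)$ and the hub $(t,u,e,b)$ are adjacent if all of the following hold:

1. $i\in S_{e,b}$;
2. $x_{<t}=u_{<t}$;
3. if $t\le h$, then $x_t-u_t$ is a nonzero multiple of $v_i$.

Let $d$ be the shortest-path distance, truncated at $4$.

**The inputs.** Consider the pointer game of depth $h$ with two kinds of players. *Row player* $i\in[\ell]$ has the subspace $\mathbb F_qv_i$ at every level, and its input is denoted $X_i$. *Pointer player* $t\in[h]$ has the subspace $\{0\}$ at level $t$ and $\Sigma$ at all other levels. Its input amounts to a map $N_t:\Sigma^{t-1}\to\Sigma$ with $N_t(\pi_{<t})=\pi_t$. Both kinds satisfy (2). Define
$$\mathcal U_t=\{u\in\Sigma^t:u_t=N_t(u_{<t})\}\quad\text{for }t\le h,\qquad\mathcal U_{h+1}=\Sigma^h.$$

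An instance of this game and two sets $E_0,E_1\subseteq[q]$ determine a clustering instance on $m=\ell+k$ machines, with
$$z=2q\sum_{t=0}^hq^{4t}\le4q^{4R+5}.$$

- For $t\in[h+1]$ and $b\in\{0,1\}$, *hub machine* $(t,b)$ holds one point for each pair $(u,e)\in\mathcal U_t\times[q]$. This point is the hub $(t,u,e,b)$ if $e\in E_b$, and a copy of the isolated vertex otherwise. These machines hold exactly $z$ points in total.
- *Row machine* $i\in[\ell]$ holds $\lfloor\beta z\rfloor+1$ copies of each client $(i,x)$ such that $x_t\in X_i(x_{<t})$ for all $t$. There are $q^h$ such clients, and $(i,\pi)$ is one of them.

The number of points, $n=z+\ell q^h(\lfloor\beta z\rfloor+1)\le z^2$, is the same for all inputs.

**Claim A.3.** *If $E_0\cap E_1\ne\emptyset$, then $L^*\le1$.*

*Proof.* Take $e\in E_0\cap E_1$ and choose the $k$ hubs $(t,\pi_{\le\min\{t,h\}},e,b)$ as centers. All of them are in $P$. Let $(i,x)\in P$, and choose $b$ with $i\in S_{e,b}$. If $x=\pi$, the client is adjacent to the center with this $b$ and $t=h+1$. Otherwise, let $t$ be the first position where $x$ and $\pi$ differ. Then $x_t\in X_i(\pi_{<t})=\pi_t+\mathbb F_qv_i$, so the client is adjacent to the center with this $t$ and $b$. The $z$ points on hub machines may be discarded. ∎

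Say that a point *reaches* row $j$ if its distance to $(j,\pi)$ is less than $4$.

**Lemma A.4.** *Let $p\in P$ be a client or hub whose string is not $\pi$.*

1. *If $p=(i,x)$, then $p$ reaches no row other than $i$.*
2. *If $p=(t,u,e,b)$, then $p$ is adjacent to no client with string $\pi$, and it reaches at most one row outside $S_{e,b}$.*

*Proof.* We begin with an observation about any client $(i,x)$ of the graph with $x\ne\pi$. Suppose it shares a neighbor $(s,u',\cdot,\cdot)$ with $(j,\pi)$, where $j\ne i$. Then $s\le h$, since $s=h+1$ would force $x=u'=\pi$. Comparing the two adjacency conditions gives
$$x_{<s}=\pi_{<s},\qquad x_s-\pi_s=\gamma v_i+\gamma'v_j\quad\text{with }\gamma,\gamma'\ne0. \tag{4}$$
In particular, $s$ is the first position where $x$ and $\pi$ differ, and $x_s-\pi_s\notin\mathbb F_qv_i$.

*Part 1.* The graph is bipartite. So if $(i,x)$ reaches $j\ne i$, the distance is $2$ and (4) holds. But $(i,x)\in P$ implies $x_s\in X_i(\pi_{<s})=\pi_s+\mathbb F_qv_i$, a contradiction.

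*Part 2.* Since $p\in P$, we have $u\in\mathcal U_t$. Therefore
$$t\le h\ \text{ and }\ u_{<t}=\pi_{<t}\quad\Longrightarrow\quad u_t=\pi_t. \tag{5}$$
Suppose $p$ were adjacent to a client with string $\pi$. For $t=h+1$ this gives $u=\pi$, which is excluded. For $t\le h$ it gives $u_{<t}=\pi_{<t}$ and $u_t\ne\pi_t$, contradicting (5).

Now let $p$ reach a row $j\notin S_{e,b}$. The distance must be $3$. So $p$ has a neighbor $(i,x)$, not necessarily in $P$, at distance $2$ from $(j,\pi)$. Here $x\ne\pi$, and $i\ne j$ because $i\in S_{e,b}$. Thus (4) holds for some $s\le h$.

If $t\le s$, then $u_{<t}=x_{<t}=\pi_{<t}$, so $u_t=\pi_t$ by (5). Adjacency then makes $x_t-\pi_t$ a nonzero multiple of $v_i$. This contradicts (4), both when $t<s$ and when $t=s$.

Hence $t>s$, and $u_{\le s}=x_{\le s}$. So $s$ is the first position where $u$ and $\pi$ differ, which does not depend on $j$, and
$$u_s-\pi_s=\gamma v_i+\gamma'v_j.$$
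A second reached row $j'\notin S_{e,b}$ would express the same vector through $v_{i'}$ and $v_{j'}$, for some $i'\in S_{e,b}$. Since $j\notin\{i,i',j'\}$ and $\gamma'\ne0$, at most four of the vectors would then be linearly dependent, which is impossible. ∎

**Lemma A.5.** *Let $E_0\cap E_1\ne\emptyset$, and let $C$ be an $(\alpha,\beta)$-approximate solution with $\alpha<4$. Then either (i) some center has string $\pi$, or (ii) some center is a hub with index $e\in E_0\cap E_1$.*

*Proof.* Each client $(j,\pi)$ has more than $\beta z$ copies, and $\alpha L^*<4$ by Claim A.3. So every row is reached by a center.

Suppose both (i) and (ii) fail. As $C\subseteq P$, there is then no $e$ for which $C$ contains hubs with both $(e,0)$ and $(e,1)$. By Claim A.2, more than $k$ rows lie outside the sets $S_{e,b}$ of the hubs in $C$. By Lemma A.4, each client or hub in $C$ reaches at most one of these rows, and the isolated vertex reaches none. Some row is therefore not reached, a contradiction. ∎

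### A.3 Proof of Theorem 1.2

Take an algorithm as in the theorem. Let $c$ be twelve times its largest expected communication in bits, rounded up. Let $\mathcal G$ be the event that the output is an $(\alpha,\beta)$-approximation and at most $c$ bits are sent. By Markov's inequality, $\Pr[\mathcal G]\ge7/12$ on every instance. Assume for contradiction that
$$c+1\le\frac q{576R^2m}. \tag{6}$$

Fix intersecting sets $E_0,E_1$, and draw the pointer instance at random. The players can simulate the algorithm in $R=h-1$ rounds. Row player $i$ runs row machine $i$, and pointer player $t$ runs machines $(t,0)$ and $(t,1)$. The machines $(h+1,b)$ have fixed inputs, so any one player can run them. All machine messages are broadcast, so everyone can simulate the coordinator using public randomness.

Truncate each machine message to $c$ bits. This does not affect executions in $\mathcal G$, and it allows us to take $B=m(c+1)$. The players list the strings of the output centers. By Lemma A.1 and (6),
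$$\Pr[\mathcal G\text{ and (i)}]\le\frac k{q^4}+\frac1{24}\le\frac1{12}.$$
Lemma A.5 now gives $\Pr[\mathcal G\text{ and (ii)}]\ge1/2$.

This yields a protocol for set disjointness, in which Alice holds $E_0$ and Bob holds $E_1$. They draw the pointer instance publicly. Bob runs the machines $(t,1)$, and Alice runs all other parties. They stop and answer "disjoint" if the simulated communication would exceed $c$ bits. Otherwise they check, with $O(k\log q)$ more bits, whether the index of some output hub lies in both sets, and answer accordingly.

This protocol never errs on disjoint sets. It detects an intersection with probability at least $1/2$, so two repetitions have error at most $1/4$. They use $O_R(c+\log q)$ bits.

Every bounded-error randomized protocol for disjointness on $[q]$ needs $\Omega(q)$ bits [17]. Hence $c=\Omega_R(q)$. Since $m=\Theta_R(\log q)$, this contradicts (6) for large $q$. So (6) is false, and
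$$c=\Omega_R(q/\log q)=\Omega_R\big(z^{1/(4R+5)}/\log z\big).\qquad∎$$

## B Variants of the Algorithm

This appendix proves Theorem 1.3.

**(a) One message per machine.** Omit Rounds 1 and 2. Machine $i$ computes its estimates and takes the least $\rho_i\in\mathcal D_i$ with $\tilde g_i(\rho_i)\le7z$. On the event $\mathcal E$, we have $\rho_i\le D$ by Lemma 2.4, and $g_i(\rho_i)\le8z$. Thus $\mathbb E|U_i|\le9Z$. In $\mathsf{peeling}$, recompute $y$ before each test of the loop condition as
$$y=\max\Big\{1,\ \Big\lfloor\min\Big\{\frac{\eta^2Z}4,\ \frac\eta k\max\Big\{\frac{|U|}2,\frac Zm\Big\}\Big\}\Big\rfloor\Big\}.$$

Each iteration removes at least $\eta^2Z/8$ tokens, or at least $\frac\eta{2k}\max\{|U|/2,Z/m\}$ tokens. The number of iterations on machine $i$ is therefore
$$O\Big(\frac{|U_i|}{\eta^2Z}+\frac k\eta\log\Big(2+\frac{m|U_i|}Z\Big)\Big).$$
By Jensen's inequality, its expectation is $O(1/\epsilon^2+k\log(2m)/\epsilon)$.

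Assume $\mathcal E$, and let $a_i$ be the number of inlier tokens left on machine $i$ after its good records. At that moment $|U|\le a_i+Tz_i$, so the argument of Lemma 2.8 gives
$$a_i\le k(y-1)\le\eta\max\{(a_i+Tz_i)/2,\ Z/m\}.$$
Hence $a_i\le\eta\max\{Tz_i,Z/m\}$, and $\Lambda\le2\eta Z$.

The bound $\Psi\le(1+2\eta)Z$ in Lemma 2.9 still holds with probability at least $1/26$, since each iteration has $y=1$ or $y\le\eta^2Z/4$. In that case $\Phi\ge Tn-(1+4\eta)Z$, so $\Phi\ge W$ and $L\le4L^*$. Parallel repetition finishes the proof. ∎

**(b) A deterministic algorithm.** We take $T=1$ and divide the outlier budget among the machines in the manner of [14]. For $j=0,\dots,\lceil\log_2m\rceil$, let $\rho_{ij}$ be the least radius in $\mathcal D_i$ at which $\mathsf{cover}$ succeeds on $P_i$, with unit weights and target $\lceil|P_i|-2^jz/m\rceil$. Machine $i$ sends these radii.

The coordinator chooses indices $j_i$ that minimize $\max_i\rho_{ij_i}$ subject to $\sum_i2^{j_i}\le3m$, and sends them back. To find them, it tries each received radius as a threshold and takes the least admissible index for each machine.

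The least $j$ with $2^jz/m\ge z_i$ satisfies $2^j\le1+2mz_i/z$. It also satisfies $\rho_{ij}\le D$, by Theorem 2.1. These indices are feasible, so all the chosen radii are at most $D$.

Machine $i$ turns its solution for $j_i$ into at most $k$ records. At most $3z$ points remain in total. Each machine applies $\mathsf{peeling}$ to its remaining points with $y=\max\{1,\lfloor\epsilon z/(km)\rfloor\}$, choosing $p$ and $A$ by a fixed rule, and sends all its records. Round 4 is unchanged. The total cost is $O(km/\epsilon+m\log m)$.

Count the first $k$ records of each machine, those coming from $\mathsf{cover}$, as good. As in Lemma 2.8, all but $\epsilon z$ inliers belong to good records. So the good records that contain an inlier have total weight at least $W$. Their pivots are within $D+L^*=3L^*$ of $C^*$, and hence form $k$ sets of diameter at most $6L^*$. Round 4 thus outputs $L\le2L^*+6L^*=8L^*$, and Claim 2.7 applies. ∎

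**(c) Ratio 3.** Run the first three rounds of the unrestricted-time version of Theorem 1.1. Abandon the execution if it creates more than $c_0km/\epsilon$ records, for a large constant $c_0$. By Markov's inequality, it remains true with constant probability that the execution is kept and the good records with inlier pivots have weight at least $W$.

The coordinator sends all pivots to all machines. For every nonempty subset of the pivots, each nonempty machine returns one of its points that minimizes the largest distance to that subset. This costs $2^{O(km/\epsilon)}$ words.

The coordinator then searches exhaustively for a set $C$ of at most $k$ returned points and values $r,\lambda$ that minimize $r+\lambda$. The constraint is that weight at least $W$ of $S_r$ lies within $\lambda$ of $C$. The proof of Claim 2.7 applies to the result.

Consider the subset of pivots that lie in $I_j$. The machine holding the $j$-th optimal center returns a point within $L^*$ of all of them. Hence $r+\lambda\le D+L^*=3L^*$. Parallel repetition raises the success probability to $1-\delta$.

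For the lower bound, simplify the instances of Appendix A. Take $k=h+1$ and $\ell=k+1$. Drop the indices $e,b$ and the first adjacency condition. For each $t\in[h+1]$, one machine holds the hubs $(t,u)$ with $u\in\mathcal U_t$. Let $z=\sum_{t=0}^hq^{4t}$ be the number of these hubs. Now $k$ and $m$ depend only on $R$, we have $n\le z^2$, and $L^*\le1$ as in Claim A.3.

By the proof of Lemma A.4, a hub of $P$ whose string is not $\pi$ is adjacent to no $(j,\pi)$, and so has distance at least $3$ from each of them. A client of $P$ whose string is not $\pi$ reaches only its own row. Since $\ell>k$, every solution with ratio below $3$ contains a center with string $\pi$.

The first simulation in Section A.3 then gives
$$\frac7{12}\le\frac k{q^4}+R\sqrt{\frac{m(c+1)}q}.$$
So $c=\Omega_R(q)=n^{\Omega(1/R)}$, which rules out communication $F(k,m,\epsilon)\,n^{o(1)}$. ∎
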